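# A Short Proof for Private Information Retrieval over Random Linear Networks with Suitably Chosen Gabidulin Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tajeddine, Wachter-Zeh and Hollanti state that a file can be retrieved privately over a random linear network at rate $1-(k+t\rho-1)/n$. Their data is stored with an $[n,k]$ Gabidulin code over $\mathbb F_{q^s}$, each server holds $\rho$ coordinates, and $t$ servers may collude. In this paper, that rate is proved for all $q\ge n$ and $s\ge n$, provided that the evaluation points of the code are suitably chosen. The proof uses the pigeonhole principle and ordinary polynomial interpolation. It also meets the stated error probability when all query rounds share one transmission. Under the same conditions on the code, and with files $n$ times as long, the stated rate for networks with errors follows as well. The conditions on the code cannot simply be dropped: for some Gabidulin codes and sufficiently many files, no linear scheme has the stated rate and error probability.

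## I. Introduction

A request for a file tells a server what its user is interested in. Private information retrieval (PIR), which goes back to [1], hides this information by spreading randomized queries over several servers. For large files, a scheme is judged by its rate, the fraction of the download that is useful to the user.

For data stored with an $[n,k]$ generalized Reed–Solomon (GRS) code, the rate $1-(k+t-1)/n$ against $t$ colluding servers was achieved in [2]. Wrong and missing responses were handled in [3], and later by cross-subspace alignment in [4]. On the converse side, a tight bound for linear schemes over one particular storage code appears in [5], and the capacities of restricted classes of linear schemes are found in [6], [7].

In [8], the direct links to the servers were replaced by random linear networks, whose nodes mix the packets that they forward [10], [11]. The data is stored with a Gabidulin code, $\rho$ coordinates to a server. The main result, [8, Theorem 1], asserts the rate $1-(k+t\rho-1)/n$ with error probability $1-(1-q^{-s})^{2n+k}$. Its argument composes linearized polynomials and decodes rank erasures, and it has a gap (Remark 1). The closest later work known to us is [9], which reaches the same rate through skew polynomials and a coordinate-wise matrix product. It needs smaller fields than we do, but changes the storage code to a linearized Reed–Solomon code.

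Here we keep Gabidulin storage and observe that, for suitable evaluation points, *a Gabidulin code is itself a GRS code*. The interpolation argument of [2], which we give in full, then applies. No new product of codes, skew polynomial ring or rank-metric decoder is needed for the main theorem.

*Contributions:*

- We prove the main theorem of [8] for every number of files, all $n,k,t,\rho$ with $k+t\rho\le n$, and all $q,s\ge n$, with suitable evaluation points and with the rounds sent together (Theorem 1). The proof consists of Proposition 1, Lemma 1 and Section III.
- With the same storage code, and files $n$ times as long, we obtain the rate $(n-k-t\rho-2\epsilon-\tau+1)/n$ of [8, Theorems 3 and 4]. Here $\epsilon$ errors and $\tau$ erasures per round are spread over the uplinks and downlinks (Theorem 2).
- In [8], neither $q$ nor the evaluation points are restricted. We do not prove the theorem in that generality, because it is false there. For $(n,k,t,\rho)=(6,3,2,1)$ and many files, every linear scheme fails if $q=2$, or if the points are consecutive powers of a primitive element (Theorem 3).

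## II. Preliminaries

### A. Notation

| Symbol | Meaning |
|---|---|
| $m$, $f$ | number of files, index of the requested file |
| $l$, $t$ | number of servers, number of colluding servers ($t\ge1$) |
| $n$, $k$ | length and dimension of the storage code |
| $\rho=n/l$ | number of columns held by one server |
| $\epsilon$, $\tau$ | bounds on the errors and erasures in one round |

We write $F=\mathbb F_{q^s}$ and $[n]=\{1,\dots,n\}$. The row space of a matrix $M$ over $F$ is $\langle M\rangle$.

**Proposition 1.** *A uniformly random matrix in $F^{\rho\times\rho}$ is invertible with probability at least $(1-q^{-s})^\rho$.*

*Proof.* Choosing the rows one at a time shows that the probability is $\prod_{i=1}^{\rho}(1-q^{-si})$. ∎

### B. Gabidulin Codes and Reed–Solomon Codes

Let $\alpha_1,\dots,\alpha_n\in F$ be linearly independent over $\mathbb F_q$, so that $s\ge n$. The Gabidulin code $\mathcal G(n,k)$ with these evaluation points [12] is the $F$-span of the rows
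$$(\alpha_1^{q^i},\dots,\alpha_n^{q^i}),\qquad 0\le i<k.$$
A nonzero polynomial $\sum_{i<k}\varphi_iz^{q^i}$ is an $\mathbb F_q$-linear map with at most $q^{k-1}$ roots. Hence the entries of a nonzero codeword span an $\mathbb F_q$-space of dimension at least $n-k+1$. This is the maximum rank distance (MRD) property. It implies that any $k$ columns of a generator matrix are independent.

A GRS code with distinct points $x_c$ and nonzero multipliers $v_c$ is a code
$$\{(v_1p(x_1),\dots,v_np(x_n)) : p\in F[z],\ \deg p<k\}.\tag{1}$$

### C. System Model and PIR Rate

The model is that of [8]. The files $X^1,\dots,X^m$ consist of equally many *stripes*, which are vectors in $F^k$. Every stripe is encoded with $\mathcal G(n,k)$, and the codewords are the rows of a matrix $Y$. Server $j$ holds the $j$th block of $\rho$ columns of $Y$.

A scheme is *$t$-private* if the joint distribution of the packets received by any $t$ servers does not depend on $f$. Its *rate* $R_{\mathsf{PIR}}$ is the size of a file divided by the total size of the responses. As in [8], the upload and the packet headers are not counted.

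### D. Choice of the Evaluation Points

The following lemma takes the place of the star product of [8].

**Lemma 1.** *Let $s\ge n$, and let $x_1,\dots,x_n\in\mathbb F_q$ be distinct. There are $\mathbb F_q$-independent $\alpha_1,\dots,\alpha_n\in F$ such that, for every $k\in[n]$, the code $\mathcal G(n,k)$ is a GRS code with points $x_1,\dots,x_n$.*

*Proof.* If $n\le2$, then $k\in\{1,n\}$ and any independent points will do. Let $n\ge 3$.

The $(q-1)$th powers form a subgroup of index $q-1$ in $F^*$. Color each $\theta\in F\setminus\mathbb F_q$ by the cosets of the $n-1$ elements $(\theta-x_c)/(\theta-x_n)$, $c<n$. Since $q\ge n$, we have $q^{s-n+1}\ge n2^{s-n}\ge s$, and so
$$q^s-q\ \ge\ q^{s-n+1}(q^{n-1}-1)\ >\ s(q-1)^{n-1}.$$
Some color therefore occurs more than $s$ times, and is shared by two elements $\theta,\eta$ that are not conjugate over $\mathbb F_q$. Put $\lambda=(\eta-x_n)/(\theta-x_n)$. Equality of the colors means that there are $\alpha_c\in F^*$ with
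$$\alpha_c^{q-1}=\lambda\,\frac{\theta-x_c}{\eta-x_c},\qquad c\in[n].$$
As $x_c^q=x_c$, iteration gives
$$\alpha_c^{q^i}=\alpha_c\,r_i(x_c),\qquad r_i(z)=\prod_{h=0}^{i-1}\lambda^{q^h}\,\frac{\theta^{q^h}-z}{\eta^{q^h}-z}.\tag{2}$$

No factor cancels in $r_i$, because $\theta$ and $\eta$ are not conjugate. Its denominator $D_i$ thus has degree $i$, whereas any combination of $r_0,\dots,r_{i-1}$ has a denominator dividing $D_{i-1}$. Hence the $r_i$ are linearly independent over $F$, and the $k$ polynomials $D_{k-1}r_i$, $0\le i<k$, are a basis of the polynomials of degree less than $k$. By (2), the rows $(\alpha_c^{q^i})_c$, $0\le i<k$, span the code (1) with $v_c=\alpha_c/D_{k-1}(x_c)$.

For $k=n$ that code is $F^n$, so the square matrix $(\alpha_c^{q^i})$ is invertible. An $\mathbb F_q$-linear relation among the $\alpha_c$ would be a relation among its columns. The $\alpha_c$ are therefore independent. ∎

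Writing $\alpha^{q^i}/\alpha$ as a product of conjugates is standard for skew Reed–Solomon codes; see [13]. We have not seen Lemma 1 itself elsewhere. In a Kummer extension, a setting used for Gabidulin codes in [14], suitable points can be written down directly.

**Example 1.** Let $q=7$ and $\alpha^6=3$. Then $\alpha^{7^i}=3^i\alpha$, so $\alpha$ generates $\mathbb F_{7^6}$ over $\mathbb F_7$. For $c\in[6]$, put $\alpha_c=\alpha^{c-1}$ and $x_c=3^{c-1}$. Then $\alpha_c^{7^i}=\alpha_cx_c^i$, so $\mathcal G(6,k)$ is the code (1) with $v_c=\alpha_c$.

**Remark 1.** The star product of [8] has the entries $\varphi(g(\alpha_c))$, where $\varphi$ encodes a stripe and $g$ a query. In general a server cannot compute them. Let $\rho=1$, $k\ge2$ and $g(z)=(\alpha_2/\alpha_1)z$. Server 1 stores $0$ both for $\varphi=0$ and for $\varphi(z)=z^q-\alpha_1^{q-1}z$. However, $\varphi(g(\alpha_1))=\varphi(\alpha_2)$ is zero only in the first case.

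### E. Random Linear Network Coding

Each server has an uplink from the user and a downlink to her. When the $\rho$ rows of a matrix $M$ over $F$ are sent over one of these $2l$ links, the receiver obtains
$$AM+N,\qquad A\in F^{\rho\times\rho}.$$
In an *error-free* network, $N=0$ and the matrices $A$ are independent and uniform. In a network *with errors*, a link causes $\operatorname{rk}N$ errors and $\rho-\operatorname{rk}A$ erasures, where ranks are taken over $F$.

As in [8], the relays do not help the colluding servers. Thus, what a set of servers receives depends only on the packets addressed to it and on randomness independent of the user's choices and of the data.

## III. PIR over an Error-Free Network

Let $q,s\ge n$ and $\beta=n-k-t\rho+1\ge1$. Each file has $\beta$ stripes, so the stripes are indexed by $a\in[m]\times[\beta]$. Fix distinct $x_1,\dots,x_n\in\mathbb F_q$ and take the evaluation points from Lemma 1. Stripe $a$ then corresponds to a polynomial $p_a\in F[z]$ of degree less than $k$, with
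$$Y_{a,c}=v_c\,p_a(x_c).$$
The queries below follow [2], with the marked positions of [8].

**Query:** For each round $i\in[k]$ and each stripe $a$, the user draws an independent, uniform polynomial $g_a^{(i)}\in\mathbb F_q[z]$ of degree less than $t\rho$. She forms $Q^{(i)}\in\mathbb F_q^{n\times m\beta}$ with entries
$$Q^{(i)}_{c,a}=g^{(i)}_a(x_c)+\begin{cases}1&\text{if }a=(f,b)\text{ and }c=i+b-1\text{ for some }b\in[\beta],\\0&\text{otherwise.}\end{cases}$$
We call the positions $i,\dots,i+\beta-1$ *marked* in round $i$. They lie in $[n]$, since $k+\beta-1=n-t\rho$.

**Query transmission:** Let $Q_j^{(i)}$ be the $j$th block of $\rho$ rows of $Q^{(i)}$. No query depends on an earlier response, so the user sends all rounds to server $j$ in one lifted matrix [11],
$$(\,I_\rho\mid Q_j^{(1)}\mid\dots\mid Q_j^{(k)}\,).$$

**Server response:** The first $\rho$ received columns are the transfer matrix of the uplink. If it is singular, the server returns zeros. Otherwise the server inverts it and computes, for each of its columns $c$,
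$$R_c^{(i)}=\sum_aQ^{(i)}_{c,a}Y_{a,c}.$$
It returns $(I_\rho\mid R_j)$, where $R_j$ is the $\rho\times k$ matrix of these symbols.

**Information retrieval:** The user inverts the transfer matrices of the downlinks in the same way. In each round she interpolates the values $R_c^{(i)}/v_c$ at the unmarked positions, and subtracts the resulting polynomial at the marked ones.

**Example 2.** Take the code of Example 1 with $k=3$, $\rho=1$ and $t=2$, so that $\beta=2$. Each round has four unmarked positions, which determine a polynomial of degree at most three. The three rounds give $p_{(f,1)}$ at $x_1,x_2,x_3$ and $p_{(f,2)}$ at $x_2,x_3,x_4$. The rate is $6/18=1/3$.

**Theorem 1.** *Let $n=l\rho$, $k+t\rho\le n$, $q\ge n$ and $s\ge n$. Store any number of files with the Gabidulin code of Lemma 1. Over an error-free network, the above scheme is $t$-private and has rate*
$$R_{\mathsf{PIR}}=1-\frac{k+t\rho-1}{n}.$$
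*Its error probability is at most $1-(1-q^{-s})^{2n}$, and hence at most $1-(1-q^{-s})^{2n+k}$.*

*Proof. Decodability.* By Proposition 1, all $2l$ transfer matrices are invertible with probability at least $(1-q^{-s})^{2n}$. In that event the user learns every $R_c^{(i)}$. The polynomial $h^{(i)}=\sum_ag_a^{(i)}p_a$ has degree less than $k+t\rho-1=n-\beta$, and
$$\frac{R_c^{(i)}}{v_c}=\begin{cases}h^{(i)}(x_c)+p_{(f,b)}(x_c)&\text{if }c=i+b-1,\ b\in[\beta],\\h^{(i)}(x_c)&\text{if }c\text{ is unmarked.}\end{cases}$$
The $n-\beta$ unmarked positions determine $h^{(i)}$, and the marked ones then give $p_{(f,b)}(x_{i+b-1})$ for every $b$. After $k$ rounds, each $p_{(f,b)}$ is known at $k$ distinct points, so $X^f$ is known. The file has $\beta k$ symbols and the responses have $nk$ symbols, which gives the rate $\beta/n$.

*Privacy.* Any $t$ servers are sent $t\rho$ rows of each $Q^{(i)}$. A uniform polynomial of degree less than $t\rho$ takes independent, uniform values at $t\rho$ distinct points. All entries of these rows are therefore independent and uniform, whatever $f$ is. ∎

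**Remark 2.** In [8], every round uses the network afresh. If this is required, the same proof gives the exponent $2nk$ in place of $2n$. The calculation in [8] also leads to $2nk$, as in its Example 2. The printed exponent $2n+k$ comes from adding two exponents that should be multiplied. Sending the rounds together meets the printed bound nonetheless.

**Remark 3.** Suppose that the storage code is only required to be MRD over a prescribed field $\mathbb F_{q_0}$, such as $\mathbb F_2$, and that the extension degree is free. Then Theorem 1 applies with any power $q\ge n$ of $q_0$, since passing to a subfield cannot decrease the rank of a codeword.

## IV. PIR on a Network with Errors

Suppose now that, in each round, the $2l$ links together cause at most $\epsilon$ errors and $\tau$ erasures. We keep the storage code of Section III and put
$$\beta=n-k-t\rho-2\epsilon-\tau+1\ge1,\qquad\kappa=n-2\epsilon-\tau=k+t\rho+\beta-1.$$

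Let $K$ be the extension of $F$ of degree $n$. Each file now has $n\beta$ stripes. Using a fixed basis of $K$ over $F$, we combine their polynomials, $n$ at a time, into polynomials $p_a\in K[z]$ of degree less than $k$, indexed by $a\in[m]\times[\beta]$. The server holding column $c$ can compute each $p_a(x_c)$.

We apply Lemma 1 a second time, to the extension $K/F$ and the same points $x_c$. It gives multipliers $w_c\in K^*$ for which
$$\mathcal M=\{(w_ch(x_c))_{c\in[n]}:h\in K[z],\ \deg h<\kappa\}$$
is a Gabidulin code. Written as an $n\times n$ matrix over $F$, every nonzero word of $\mathcal M$ thus has rank greater than $2\epsilon+\tau$.

Finally, fix distinct $z_1,\dots,z_\beta\in F\setminus\mathbb F_q$ and let $P(z)=\prod_b(z-z_b)$. The poles of increasing order and the successive cancellation used below are adapted from [4]; see also [3].

**Query:** In round $i\in[k]$, the user draws independent, uniform $g_a^{(i)}\in F[z]$ of degree less than $t\rho$ and sets
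$$Q^{(i)}_{c,a}=g_a^{(i)}(x_c)+\begin{cases}(x_c-z_b)^{-i}&\text{if }a=(f,b)\text{ for some }b,\\0&\text{otherwise.}\end{cases}$$

**Server response:** The correct response for column $c$ is
$$R_c^{(i)}=w_cP(x_c)\sum_aQ_{c,a}^{(i)}\,p_a(x_c)\in K.$$
Server $j$ writes its $\rho$ responses as the rows of a matrix in $F^{\rho\times n}$ and prefixes $I_\rho$. We call the result $L_j$, omitting the round from the notation.

**Information retrieval:** Suppose that the user knows the remainder $\pi_b$ of each $p_{(f,b)}$ modulo $(z-z_b)^{i-1}$. For $i=1$ this is no assumption. Write $p_{(f,b)}=\pi_b+(z-z_b)^{i-1}\tilde p_b$. Then
$$R_c^{(i)}=w_cP(x_c)\sum_b\frac{\pi_b(x_c)}{(x_c-z_b)^i}+w_ch(x_c),\qquad h=P\sum_ag_a^{(i)}p_a+\sum_b\frac{P}{z-z_b}\,\tilde p_b.\tag{3}$$
Since $\deg h<\kappa$, the correct response vector lies in a known coset of $\mathcal M$. Once the user has this vector, she interpolates $h$ and evaluates
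$$h(z_b)=\tilde p_b(z_b)\prod_{b'\ne b}(z_b-z_{b'}).$$
This gives $p_{(f,b)}$ modulo $(z-z_b)^i$, and after $k$ rounds she has the file. It remains to recover the correct response vector from the received packets.

### A. Downlink Errors

We use the subspace metric $d_S(U,V)=\dim(U+V)-\dim(U\cap V)$ of [10]. The two facts needed about it are standard [11]. First, for any matrix $M$ with $\rho$ rows,
$$d_S(\langle M\rangle,\langle AM+N\rangle)\le(\rho-\operatorname{rk}A)+2\operatorname{rk}N.\tag{4}$$
Indeed, $\langle AM\rangle$ has codimension at most $\rho-\operatorname{rk}A$ in $\langle M\rangle$. Moreover, both $\langle AM\rangle$ and $\langle AM+N\rangle$ have codimension at most $\operatorname{rk}N$ in $\langle AM\rangle+\langle N\rangle$. The triangle inequality gives (4).

Second, the spaces $\langle I_\rho\mid M\rangle$ and $\langle I_\rho\mid M'\rangle$ are at distance $2\operatorname{rk}(M-M')$, because their sum has dimension $\rho+\operatorname{rk}(M-M')$.

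Let $W_j$ be the row space that the user receives from server $j$. We claim that the correct response vector is the only vector in its coset of $\mathcal M$ that can satisfy
$$\sum_{j=1}^ld_S(W_j,\langle L_j\rangle)\le2\epsilon+\tau,\tag{5}$$
provided that it does satisfy it. If two vectors of the coset satisfy (5), then by the triangle inequality the ranks of the $l$ blocks of their difference add up to at most $2\epsilon+\tau$. The difference is then a word of $\mathcal M$ of rank at most $2\epsilon+\tau$, so it is zero.

If every server sends the correct $L_j$, then (5) follows from (4).

### B. Uplink Errors

A server that is unsure of its query will withhold part of its response. The idea is in the spirit of generalized minimum distance decoding [15].

The user writes the query block for server $j$ as one row vector $u$ and sends the Kronecker product $I_\rho\otimes(1,u)$. Let $S(u)$ be its row space. For distinct $u$, these spaces meet only in $0$, so they are at distance $2\rho$.

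On receiving a space $U$, the server looks for a vector $u'$ with $e=d_S(U,S(u'))<\rho$. There is at most one. If there is one, the server computes its lifted response to $u'$ and replaces the last $e$ rows by zeros. If there is none, it uses the zero matrix. Let $\hat L_j$ be the matrix that it sends. Then
$$d_S(\langle\hat L_j\rangle,\langle L_j\rangle)\le d_S(U,S(u)),\tag{6}$$
as the three possible cases show:

- If $u'=u$, both sides equal $e$.
- If no $u'$ exists, the left side is $\rho$ and the right side is at least $\rho$.
- If $u'\ne u$, the left side is at most $(\rho-e)+\rho$. The right side is at least $2\rho-e$, by the triangle inequality.

**Theorem 2.** *Let $n=l\rho$, $q,s\ge n$ and $\beta=n-k-t\rho-2\epsilon-\tau+1\ge1$. Store any number of files, of $n\beta$ stripes each, with the Gabidulin code of Lemma 1. Suppose that in each round the uplinks and downlinks together cause at most $\epsilon$ errors and $\tau$ erasures. Then the above scheme, whose queries are over $F$, is $t$-private and always recovers $X^f$, at rate $R_{\mathsf{PIR}}=\beta/n$.*

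*Proof. Decodability.* Apply (4) to the uplink of server $j$, then (6), and then (4) to its downlink. This bounds $d_S(W_j,\langle L_j\rangle)$ by the number of erasures plus twice the number of errors on these two links. Summing over $j$ gives (5). The user therefore finds the correct response vector in each round in turn, and (3) yields the file. The file has $\beta k$ symbols of $K$ and the responses have $nk$.

*Privacy.* As in Theorem 1, the query entries intended for any $t$ servers are independent and uniform for every $f$. The packets addressed to these servers are functions of those entries. ∎

## V. Gabidulin Codes for Which the Rate Is Not Achievable

This section explains why Theorem 1 restricts the storage code. It is not used in the proofs above.

Call a scheme *linear* if its queries are independent of the data and each server returns the same fixed number $\delta$ of $\mathbb F_q$-linear forms in its stored data, apart from headers. The coefficients of the forms may depend in any way on the packets that the server received. This class contains the schemes defined in [8, Section II-D].

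**Theorem 3.** *Let $(n,k,t,\rho)=(6,3,2,1)$ and $s\ge6$. Let the storage code be a Gabidulin code such that either*

*(a) $q=2$, or*

*(b) $\alpha_j=\gamma^{j-1}$ for $j\in[6]$, where $\gamma$ is a primitive element of $F$.*

*Let the $m$ files be independent and uniform, with any number $\beta$ of stripes. Then, for every $2$-private linear scheme of rate at least $1/3$, there is a file that is retrieved correctly with probability at most $1/q+450s^2/m$.*

For these parameters, [8, Theorem 1] asserts rate $1/3$ with success probability $(1-q^{-s})^{15}\ge49/64$. The bound of Theorem 3 is at most $3/4$ once $m\ge1800s^2$. The exponent $2nk=36$ would not help for large $m$, since $(63/64)^{36}>1/2$.

*Proof.* Let $G_j=(\alpha_j,\alpha_j^q,\alpha_j^{q^2})^\top$, $j\in[6]$, be the columns of the generator matrix. Any three of them are independent. Dimensions are over $F$ unless stated otherwise.

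*The columns lie on no conic.* Substituting $(z,z^q,z^{q^2})$ into a nonzero quadratic form gives a nonzero polynomial with exponents among
$$2<q+1<2q<q^2+1<q^2+q<2q^2.$$
Suppose that it vanishes at all six $\alpha_j$. In case (a), division by $z^2$ leaves a polynomial of degree at most $6$ with no $z^5$ term. Then $\sum_j\alpha_j=0$, contrary to independence. In case (b), the six powers $\gamma^e$, for $e$ in the list, are distinct. The Vandermonde matrix $(\gamma^{e(j-1)})$ is then invertible, which is again a contradiction.

*A consequence of privacy.* Regard $X^i$ as a matrix in $F^{\beta\times3}$. It has $L=3\beta s$ symbols of $\mathbb F_q$, and the assumption on the rate says that $2\delta\le L$. Let $\operatorname{Tr}$ be the trace from $F$ to $\mathbb F_q$, applied entrywise. The response of server $j$ has the form
$$R_j=\sum_{i=1}^m\operatorname{Tr}(U_j^iX^iG_j)$$
for unique matrices $U_j^i\in F^{\delta\times\beta}$. We give the user all the $U_j^i$ and all the $R_j$, which can only help her.

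For a pair $I$ of servers, stack their two matrices $U_j^i$ into $U_I^i$. Let $\Delta_I(i)$ be the drop in the rank of $(U_I^1\mid\dots\mid U_I^m)$ when block $i$ is deleted. This is at most the rank gained by appending block $i$ to blocks $1,\dots,i-1$. Hence
$$\sum_i\Delta_I(i)\le2\delta\le L.$$
By privacy, the distribution of $\Delta_I(i)$ does not depend on the requested index. There are $15$ pairs, so there is an $f$ such that, when $X^f$ is requested, $\Delta=\sum_I\Delta_I(f)$ has mean at most $45\beta s/m$.

We show below that
$$\text{if the }R_j\text{ determine }X^f,\text{ then }\Delta\ge\beta/(10s).\tag{7}$$
By Markov's inequality, this event has probability at most $450s^2/m$. Outside it, given the user's view, $X^f$ is uniform on a coset of a nonzero $\mathbb F_q$-space, so a guess is right with probability at most $1/q$. The theorem thus follows from (7).

*A consequence of decodability.* Fix coefficients for which the $R_j$ determine $X^f$, and fix an $\mathbb F_q$-linear bijection $\Phi:F^{\beta\times3}\to\mathbb F_q^L$. By linearity, there are $H_j\in\mathbb F_q^{L\times\delta}$ with $\sum_jH_jR_j=\Phi(X^f)$ for all data. Let $V_j\subseteq F^L$ be the column space of $H_j$. For $y\in F^\beta$ and $\xi\in F^3$, define
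$$B_i(y,\xi)=\sum_j(\xi^\top G_j)\,H_jU_j^iy.$$
If $X^i=y\xi^\top$ and all other files are zero, then $\sum_jH_jR_j=\operatorname{Tr}B_i(y,\xi)$. For $i\ne f$ this vanishes for all scalar multiples of $y$, and so $B_i=0$. For $B=B_f$ we obtain
$$\operatorname{Tr}B(y,\xi)=\Phi(y\xi^\top).\tag{8}$$

Let $T$ be the space of all $y$ such that, for every pair $I$, one can write $U_I^fy=\sum_{i\ne f}U_I^iy_i$ for some vectors $y_i$. Then $\dim T\ge\beta-\Delta$. In the expression $B(y,\xi)-\sum_{i\ne f}B_i(y_i,\xi)$, the terms with $j\in I$ cancel. Thus, for every $y\in T$ and every set $S$ of four servers, there are $u_j\in V_j$ with
$$B(y,\xi)=\sum_{j\in S}(\xi^\top G_j)\,u_j\quad\text{for all }\xi.\tag{9}$$

Fix $j\ne j'$ and a set $S$ containing both. If $\xi$ is orthogonal to the other two columns indexed by $S$, then (9) gives $B(y,\xi)\in V_j+V_{j'}$. As $S$ varies, such vectors $\xi$ span $F^3$, so this holds for all $\xi$ and all $y\in T$. The space $V_j+V_{j'}$ is spanned by vectors over $\mathbb F_q$ and is therefore closed under $\operatorname{Tr}$. By (8), it contains the image under $\Phi$ of every matrix with columns in $T$. These images include $3s\dim T$ independent vectors of $\mathbb F_q^L$, which remain independent over $F$. Consequently,
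$$\dim(V_j\cap V_{j'})\le2\delta-3s(\beta-\Delta)\le3s\Delta.\tag{10}$$

*Proof of (7).* Let $\xi_1,\xi_2,\xi_3$ be the basis dual to $G_1,G_2,G_3$. For $r\in\{1,2,3\}$ and $j\in\{4,5,6\}$, put $c_{rj}=\xi_r^\top G_j$, which is nonzero. The $3\times3$ matrix $(1/c_{rj})$ is invertible. Otherwise, a nontrivial relation $\sum_r\lambda_r/c_{rj}=0$ would put all six columns on the conic
$$\lambda_1Z_2Z_3+\lambda_2Z_1Z_3+\lambda_3Z_1Z_2=0,$$
in the coordinates given by the $\xi_r$. (Compare the Cauchy-matrix description of GRS codes in [16].) We may therefore choose $\mu_4,\mu_5,\mu_6$ so that $\sum_j\mu_j/c_{rj}$ is $1$ for $r=1$ and $0$ for $r=2,3$.

Let $y\in T$. For each $j\in\{4,5,6\}$, equation (9) with $S=\{1,2,3,j\}$ gives a vector $u_j$ such that
$$u_j\equiv B(y,\xi_r)/c_{rj}\pmod{V_r},\qquad r=1,2,3.$$
The vector $\sum_j\mu_ju_j$ then lies in $J=V_2\cap V_3$ and is congruent to $B(y,\xi_1)$ modulo $V_1$. Hence $B(y,\xi_1)\in V_1+J$. Exchanging the roles of servers 1 and 4 only rescales $\xi_1$, so $B(y,\xi_1)\in V_4+J$ as well.

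By (8), the map $y\mapsto B(y,\xi_1)$ is injective. Together with (10), this gives
$$\beta-\Delta\le\dim\big((V_1+J)\cap(V_4+J)\big)\le\dim(V_1\cap V_4)+2\dim J\le9s\Delta.$$
Thus $\Delta\ge\beta/(9s+1)\ge\beta/(10s)$, which is (7). ∎

**Remark 4.** Example 2 and case (b) with $q=7$, $s=6$ have the same field and the same parameters. They differ only in the evaluation points.

## VI. Conclusion

For $q,s\ge n$, a Gabidulin code can be chosen to be a GRS code. With such storage, the main theorem of [8] reduces to polynomial interpolation, and a second use of the same fact handles network errors for files $n$ times as long. Some condition on the storage code is unavoidable for linear schemes. We have not shown that $q\ge n$ is the weakest possible condition on the field, and Theorem 3 does not address nonlinear schemes. It would be interesting to determine exactly which Gabidulin codes admit the rate $1-(k+t\rho-1)/n$.

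## References

[1] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, 1998.

[2] R. Freij-Hollanti, O. W. Gnilke, C. Hollanti and D. Karpuk, "Private information retrieval from coded databases with colluding servers," *SIAM J. Appl. Algebra Geom.*, vol. 1, 2017. arXiv:1611.02062.

[3] R. Tajeddine, O. W. Gnilke, D. Karpuk, R. Freij-Hollanti and C. Hollanti, "Private information retrieval from coded storage systems with colluding, Byzantine, and unresponsive servers," arXiv:1806.08006, 2018.

[4] Z. Jia and S. A. Jafar, "X-secure T-private information retrieval from MDS coded storage with Byzantine and unresponsive servers," arXiv:1908.10854, 2019.

[5] H. Sun and S. A. Jafar, "Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.," arXiv:1701.07807, 2017.

[6] L. Holzbaur, R. Freij-Hollanti, J. Li and C. Hollanti, "Towards the capacity of private information retrieval from coded and colluding servers," arXiv:1903.12552, 2019.

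[7] R. Sun and Y. Zhang, "The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers," arXiv:2610.37412, 2026.

[8] R. Tajeddine, A. Wachter-Zeh and C. Hollanti, "Private information retrieval over random linear networks," arXiv:1810.08941, 2018.

[9] U. Martínez-Peñas, "Private information retrieval from locally repairable databases with colluding servers," arXiv:1901.02938, 2019.

[10] R. Kötter and F. R. Kschischang, "Coding for errors and erasures in random network coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[11] D. Silva, F. R. Kschischang and R. Kötter, "A rank-metric approach to error control in random network coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008. arXiv:0711.0708.

[12] E. M. Gabidulin, "Theory of codes with maximum rank distance," *Probl. Inf. Transm.*, vol. 21, 1985.

[13] U. Martínez-Peñas, "Skew and linearized Reed–Solomon codes and maximum sum rank distance codes over any division ring," arXiv:1710.03109, 2017.

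[14] D. Augot, "Generalization of Gabidulin codes over fields of rational functions," arXiv:1412.6080, 2014.

[15] G. D. Forney, Jr., "Generalized minimum distance decoding," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[16] R. M. Roth and G. Seroussi, "On generator matrices of MDS codes," *IEEE Trans. Inf. Theory*, vol. 31, 1985.
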